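\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}

\title{Local and Trust-Region Minimizers of the\\ Spherical $t$-Design Energy with Many Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical $t$-designs are computed by applying local methods to a non-convex energy $A_{N,t}$ of $N$ points, and the output is then certified a posteriori. We prove two theorems in which local optimality itself forces an exact design. First, on $\Sp^2$, for every $t$ and all $N\ge N_0(t)$, every second-order stationary point of $A_{N,t}$ that consists of distinct points is a spherical $t$-design. This is a Benedetto--Fickus theorem of every strength for collision-free configurations. The threshold $N_0(t)$ is not explicit. Second, on $\Sp^d$ with $d,t\ge2$ and the optimal order $N\ge C_dt^d$ of points, every configuration, with or without collisions, admits a step of length at most $C_dt^{d/2-1}$ that multiplies $A_{N,t}$ by at most $1-1/N$. Hence on $\Sp^2$, for $N\ge C_2t^2$, a configuration that is optimal in a trust region of a fixed absolute radius is a design. In the maximum norm, the radius $C_d(\log t)/t$ suffices. We do not decide whether spurious local minimizers with collisions exist for large $N$.
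\end{abstract}

\noindent\textbf{Keywords:} spherical $t$-design, trust region, spurious local minimizer, frame potential

\section{Introduction}\label{sec1}

This paper is concerned with the non-convex problem
\begin{equation}\label{prob}
\min_{X=(x_1,\dots,x_N)\in(\Sp^d)^N}\ A_{N,t}(X)=\frac1{N^2}\sum_{i,j=1}^N\sum_{\ell=1}^tZ_\ell(x_i,x_j),\qquad d\ge2 .
\end{equation}
Here $Z_\ell$ is the reproducing kernel of the space $\mathbb H_\ell$ of spherical harmonics of degree $\ell$ with respect to the normalized surface measure $\sigma$. On $\Sp^2$ it equals $(2\ell+1)P_\ell(x\cdot y)$, where $P_\ell$ is the Legendre polynomial. Let $\PP_t$ be the space of spherical polynomials of degree at most $t$. The objective is non-negative, and it vanishes exactly when
\begin{equation}\label{design}
\frac1N\sum_{i=1}^Ng(x_i)=\int g\,d\sigma\qquad\text{for all }g\in\PP_t ,
\end{equation}
that is, when $X$ is a spherical $t$-design \cite{DGS,SW}. Points may be repeated unless we say otherwise. The zero set is unchanged if $Z_\ell$ is replaced by $a_\ell Z_\ell$ with weights $a_\ell>0$. We write $A^a_{N,t}$ for the weighted objective.

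A design needs at least $c_dt^d$ points \cite{DGS}, and Bondarenko, Radchenko and Viazovska \cite{BRV} proved that one exists for every $N\ge C_dt^d$. Recent preprints give small explicit constants on $\Sp^2$ \cite{square,const}. In computations, designs are found by local optimization. Sloan and Womersley \cite{SW} used a quasi-Newton method, and Gr\"af and Potts \cite{GP} combined Riemannian optimization with fast spherical Fourier transforms. An and Xiao \cite{AX} used the Barzilai--Borwein method. Xu and An \cite{XA} applied a trust region method with a regularized Barzilai--Borwein step-size, for degrees up to $127$. See \cite{AZ} for a survey.

The convergence theory of such methods concerns stationary points, so a separate test has to decide whether the output is a design. A stationary point is a design if its mesh norm is less than $1/(t+1)$ \cite{SW}, or if a matrix of spherical harmonics evaluated at its points has full row rank \cite{AX,XA}. These tests do not explain why the output should pass them. Non-global local solutions are indeed observed when $N$ is close to the count of degrees of freedom \cite{Wom}. The underlying question is whether, with more points, local optimality forces \eqref{design}.

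The model for such a statement is the theorem of Benedetto and Fickus \cite{BF}: all local minimizers of the frame potential of unit vectors are global. It concerns second moments. For particles with variable weights on the real line, Logarajah, Knoblauch and Sharrock \cite{LKS} showed that enough particles remove the spurious local minimizers of a Gaussian kernel discrepancy with a finitely supported target. Their proof counts zeros in one variable. We know of no published result of this kind for \eqref{prob} with arbitrary $t$.

We give two answers. Call $X$ \emph{second-order stationary} if the Riemannian gradient of the objective vanishes at $X$ and its Hessian is positive semidefinite. Every local minimizer has this property.

\begin{enumerate}
\item[(1)] \emph{On $\Sp^2$, spurious minimizers need massive collisions} (Theorem~\ref{thm:collide}). For every $t$ and all positive weights $a$ there is $c=c(t,a)>0$ such that each second-order stationary point of $A^a_{N,t}$ is a spherical $t$-design or has at least $cN$ points at one location. Thus, for $N>1/c$, every local minimizer over the $N$-element subsets of $\Sp^2$ is a design. The constant $c$ comes from a compactness argument.

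\item[(2)] \emph{A trust region of bounded radius has no spurious minimizers at the optimal size} (Theorems~\ref{thm:l2} and~\ref{thm:linf}). Measure steps by
\[
\|X'-X\|=\Big(\sum_i\dist(x_i,x_i')^2\Big)^{1/2},\qquad \|X'-X\|_\infty=\max_i\dist(x_i,x_i'),
\]
where $\dist$ is the geodesic distance. Let $t\ge2$ and $N\ge C_dt^d$. If $X$ minimizes $A_{N,t}$ over $\|X'-X\|\le C_dt^{d/2-1}$, or over $\|X'-X\|_\infty\le C_d(\log t)/t$, then $X$ is a spherical $t$-design. Collisions are allowed. On $\Sp^2$ the first radius is an absolute constant, whereas the feasible set has diameter $\pi\sqrt N$.
\end{enumerate}

The main step in (1) is algebraic. If the Hessian of a polynomial of degree $t$ vanishes at some points of its critical curves, then those points lie on a curve of degree at most $t/2$. No design can be supported on such a curve. The proof of (2) smooths a sub-configuration of $O(t^d)$ points and replaces the smoothed measure by points without any error in the moments.

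Several ingredients are borrowed. Testing a local minimizer against the Laplacian of its potential is standard for interaction energies \cite{BCLR}, and smoothing has been used as a descent direction for energies of measures \cite{BV}. Our rounding procedure is a variant of that of Beck and Fiala \cite{BeF}. The use of an $L^1$ sampling inequality for gradients to make a quadrature rule exact comes from \cite{BRV}.

Section~\ref{sec2} treats second-order stationary points. Section~\ref{sec3} constructs the trust region step, and Section~\ref{sec4} analyzes it. Section~\ref{sec5} lists what remains open.

\section{Second-order stationary points}\label{sec2}

For a configuration $X$ put
\[
\mu=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad \mu_\ell=\int Z_\ell(\cdot,y)\,d\mu(y)\in\mathbb H_\ell,\qquad p=\sum_{\ell=1}^ta_\ell\mu_\ell .
\]
Norms of functions refer to $\sigma$. We have
\begin{equation}\label{Aform}
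A^a_{N,t}(X)=\int p\,d\mu=\sum_{\ell=1}^ta_\ell\|\mu_\ell\|_2^2,
\end{equation}
and $X$ is a design if and only if $p=0$. The symbols $\nabla$, $\nabla^2$ and $\Delta$ denote the gradient, Hessian and Laplacian on the sphere. Let $\lambda_\ell=\ell(\ell+d-1)$ be the eigenvalue of $-\Delta$ on $\mathbb H_\ell$, and set
\[
D=\dim\PP_t-1,\qquad \beta=\frac1d\sum_{\ell=1}^ta_\ell\lambda_\ell\dim\mathbb H_\ell .
\]

\begin{lemma}\label{lem:second}
Let $X$ be a second-order stationary point of $A^a_{N,t}$. Then $\nabla p(x_i)=0$ for all $i$. The Hessians $\nabla^2p(x_i)$, $1\le i\le N$, have at most $D$ negative eigenvalues in total. Moreover,
\begin{equation}\label{small}
A^a_{N,t}(X)\le\frac{D\beta}{dN^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\{Y_{\ell k}\}_k$ be an orthonormal basis of $\mathbb H_\ell$, so that $A^a_{N,t}=\sum_{\ell,k}a_\ell(\int Y_{\ell k}\,d\mu)^2$. Move each $x_i$ along a geodesic with velocity $v_i$. The first derivative of the objective is $\frac2N\sum_i\nabla p(x_i)\cdot v_i$, which gives the first claim. The second derivative is
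\begin{equation}\label{hess}
\frac2N\sum_i\nabla^2p(x_i)[v_i,v_i]+\frac2{N^2}\sum_{\ell,k}a_\ell\Big(\sum_i\nabla Y_{\ell k}(x_i)\cdot v_i\Big)^2\ge0 .
\end{equation}
The second term is a sum of $D$ squares of linear forms. Hence the first term cannot be negative definite on a subspace of dimension greater than $D$. This is the second claim.

By rotation invariance, $\sum_k(\nabla Y_{\ell k}(x)\cdot v)^2=\lambda_\ell\dim\mathbb H_\ell/d$ for every unit tangent vector $v$. Taking only one $v_i$ non-zero in \eqref{hess}, we see that every eigenvalue of $\nabla^2p(x_i)$ is at least $-\beta/N$. Therefore
\[
d\,A^a_{N,t}(X)\le\sum_{\ell=1}^ta_\ell\lambda_\ell\|\mu_\ell\|_2^2=-\frac1N\sum_i\Delta p(x_i)\le\frac{D\beta}{N^2}.\qedhere
\]
\end{proof}

\subsection{Critical curves of polynomials on $\Sp^2$}

For the rest of this section $d=2$. The spherical polynomials form the ring
\[
\mathcal R=\R[x,y,z]/(x^2+y^2+z^2-1),
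\]
which is a unique factorization domain \cite{Swan}. The degree of $f\in\mathcal R\setminus\{0\}$ is the least $n$ with $f\in\PP_n$. A representative has this least degree exactly when its top homogeneous part is not divisible by the irreducible polynomial $x^2+y^2+z^2$. It follows that
\begin{equation}\label{deg}
\deg(fg)=\deg f+\deg g .
\end{equation}
In particular, the units are the non-zero constants.

Let $Lf=(L_1f,L_2f,L_3f)$ be the cross product of the position vector with $\nabla f$. The operators $L_j$ generate the rotations. They are derivations of $\mathcal R$, they preserve each $\PP_n$, and they are skew-adjoint in $L^2(\sigma)$. The field $Lf$ is tangent and divergence-free, and $|Lf|=|\nabla f|$.

\begin{lemma}\label{lem:finite}
\textup{(a)} If finitely many elements of $\PP_t$ have no common prime factor, then they have at most $2t^2$ common zeros on $\Sp^2$.

\textup{(b)} If $u\in\mathcal R\setminus\{0\}$ is square-free, then $u$ and $\nabla u$ have only finitely many common zeros on $\Sp^2$.
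\end{lemma}

\begin{proof}
(a) Let $f$ be a non-zero member of the family. For each prime factor of $f$, the elements of the linear span of the family that it divides form a proper subspace. So the span contains some $g$ coprime to $f$. In a unique factorization domain every prime ideal of height one is principal, and hence no such ideal contains both $f$ and $g$. Since $\mathcal R$ has dimension two, $\mathcal R/(f,g)$ is finite-dimensional over $\R$. Thus $f$ and $g$ have finitely many common zeros on the complexified sphere, and B\'ezout's inequality bounds their number by $2t^2$.

(b) Suppose a prime $f$ divides $u$ and all $L_ju$. Write $u=fg$ with $f\nmid g$. From $L_ju=gL_jf+fL_jg$ we get $f\mid L_jf$. By \eqref{deg}, $L_jf=c_jf$ with real constants $c_j$, and skew-adjointness gives $c_j=0$. Then $f$ is constant, a contradiction. Now apply (a) to $u,L_1u,L_2u,L_3u$.
\end{proof}

For a non-constant $q\in\PP_t$, let $r$ be a greatest common divisor of $L_1q,L_2q,L_3q$, and write
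\begin{equation}\label{factor}
Lq=r\,w,\qquad w=(w_1,w_2,w_3)\in\mathcal R^3 .
\end{equation}
We call $r$ the \emph{critical factor} of $q$. By \eqref{deg}, $r$ and the $w_j$ belong to $\PP_t$. By Lemma~\ref{lem:finite}(a), $r$ vanishes at all but at most $2t^2$ critical points of $q$.

The degree of $r$ can be as large as $t-1$, as zonal polynomials show. The next lemma halves this bound on the part of $\{r=0\}$ where the Hessian vanishes.

\begin{lemma}\label{lem:half}
Let $q\in\PP_t$ be non-constant, with critical factor $r$. Then some non-zero polynomial of degree at most $t/2$ vanishes on
\[
E=\{y\in\Sp^2:\ r(y)=0,\ \nabla^2q(y)=0\}.
\]
\end{lemma}

\begin{proof}
Write $r=uv^2$ with $u$ square-free. The factors $u$ and $v$ need not be coprime. Clearly $uv$ vanishes on $E$. We claim that $vw$ also vanishes on $E$.

Suppose that $y\in E$, $v(y)\ne0$ and $w(y)\ne0$. Both $\nabla q$ and $\nabla^2q$ vanish at $y$, so $\nabla(L_jq)(y)=0$ for each $j$. Since $r(y)=0$, this reads $w_j(y)\nabla r(y)=0$. Hence $\nabla r(y)=0$.

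The field $w$ is tangent to the sphere, because $rw$ is tangent and $\mathcal R$ is a domain. The identity $\dv(rw)=0$ gives $w\cdot\nabla r=-r\dv w$. Choose local coordinates $(\xi,\eta)$ centered at $y$ in which $w=\partial_\xi$. Solving the linear equation for $r$, we obtain
\[
r(\xi,\eta)=r(0,\eta)\exp\Big(-\int_0^\xi(\dv w)(s,\eta)\,ds\Big).
\]
The function $r(0,\eta)$ and its derivative vanish at $\eta=0$. Therefore $r$ and $\nabla r$ vanish on a whole arc $\{\eta=0\}$ through $y$. Since $v\ne0$ near $y$, the same holds for $u=r/v^2$ on a shorter arc. This contradicts Lemma~\ref{lem:finite}(b) and proves the claim.

Choose $j$ with $w_j\ne0$. The non-zero polynomials $uv$ and $vw_j$ both vanish on $E$, and their product is $L_jq\in\PP_t$. By \eqref{deg}, one of them has degree at most $t/2$.
\end{proof}

\subsection{Spurious minimizers need collisions}

Let $m(X)$ be the largest number of points of $X$ that occupy one location.

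\begin{theorem}\label{thm:collide}
Let $d=2$, $t\ge1$ and $a_1,\dots,a_t>0$. There is $c=c(t,a)>0$ such that, for every $N$, each second-order stationary point $X$ of $A^a_{N,t}$ is a spherical $t$-design or satisfies $m(X)\ge cN$. In particular, if $N>1/c$, then every second-order stationary point with distinct points is a spherical $t$-design.
\end{theorem}

\begin{proof}
Suppose not. Then there are second-order stationary points $X^k$, with $N_k$ points, that are not designs and satisfy $m(X^k)/N_k\to0$. In particular $N_k\to\infty$. Let $\mu^k$ and $p_k\ne0$ be the associated measures and polynomials. Put $q_k=p_k/\|p_k\|_2$, and write $Lq_k=r_kw^k$ as in \eqref{factor}, with $\|r_k\|_2=1$.

The space $\PP_t$ is finite-dimensional and $\mathcal R$ is a domain. Hence $\|fg\|_2\ge c'\|f\|_2\|g\|_2$ for $f,g\in\PP_t$, with $c'=c'(t)>0$, and so the $w^k$ are bounded. After passing to a subsequence,
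\[
q_k\to q,\qquad r_k\to r^*,\qquad w^k\to w^*,\qquad \mu^k\to\nu\ \text{ weakly},
\]
where $\nu$ is a probability measure. The polynomial $q$ has mean zero and norm one, so it is not constant. By \eqref{Aform} and \eqref{small},
\begin{equation}\label{limdesign}
\int g\,d\nu=\int g\,d\sigma\qquad\text{for all }g\in\PP_t .
\end{equation}
We show that $\supp\nu$ lies in the set $E$ of Lemma~\ref{lem:half}.

All points of $X^k$ are critical points of $q_k$. Hence $r_k$ vanishes at all but at most $2t^2m(X^k)$ of them, counted with multiplicity. The $r_k$ are uniformly bounded, so
\[
\int(r^*)^2\,d\nu=\lim_{k\to\infty}\int r_k^2\,d\mu^k=0 .
\]
Since $Lq=r^*w^*$, the polynomial $r^*$ divides the critical factor $r$ of $q$. Thus $r=0$ on $\supp\nu$.

Let $h_k(x)$ and $h(x)$ be the negative parts of the least eigenvalues of $\nabla^2q_k(x)$ and $\nabla^2q(x)$. These functions are continuous, and $h_k\to h$ uniformly. By Lemma~\ref{lem:second}, $\int h_k\,d\mu^k\le D\|h_k\|_\infty/N_k\to0$. Hence $\int h\,d\nu=0$, and $\nabla^2q$ is positive semidefinite on $\supp\nu$. Its trace $\Delta q$ belongs to $\PP_t$, so \eqref{limdesign} gives $\int\Delta q\,d\nu=0$. Therefore $\nabla^2q=0$ on $\supp\nu$.

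By Lemma~\ref{lem:half}, a non-zero polynomial $f$ of degree at most $t/2$ vanishes on $\supp\nu$. Taking $g=f^2$ in \eqref{limdesign} gives $\int f^2\,d\sigma=0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:frame}
For every integer $t\ge1$ there is $N_1(t)$ with the following property. Let $N\ge N_1(t)$, and let $u_1,\dots,u_N$ be pairwise non-proportional unit vectors in $\mathbb C^2$ that locally minimize $\sum_{i,j}|\langle u_i,u_j\rangle|^{2t}$ among $N$-tuples of unit vectors. Then they are a global minimizer, with value $N^2/(t+1)$.
\end{corollary}

\begin{proof}
The Hopf map is open and sends the $u_i$ to distinct points $x_i\in\Sp^2$ with $|\langle u_i,u_j\rangle|^2=(1+x_i\cdot x_j)/2$. The Legendre expansion
\[
\Big(\frac{1+s}2\Big)^t=\sum_{\ell=0}^ta_\ell(2\ell+1)P_\ell(s),\qquad a_\ell=\frac{(t!)^2}{(t-\ell)!\,(t+\ell+1)!},
\]
shows that the potential equals $N^2\big(\frac1{t+1}+A^a_{N,t}(X)\big)$. Apply Theorem~\ref{thm:collide}.
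\end{proof}

\begin{remark}
First-order stationarity is not enough. For $t\ge2$ and any $N\ge2$, equally spaced points on a great circle are distinct and, by symmetry, stationary. They are not a design.
\end{remark}

\section{A trust region step with guaranteed reduction}\label{sec3}

From now on $d\ge2$, $t\ge2$ and $a_\ell=1$, and we write $A=A_{N,t}$. The letters $c$ and $C$ denote positive constants that depend only on $d$. We now have
\begin{equation}\label{repr}
A(X)=\|p\|_2^2,\qquad \int g\,d\mu=\int g\,(1+p)\,d\sigma\quad(g\in\PP_t),\qquad \|p\|_\infty\le D\le Ct^d .
\end{equation}
The simplest step moves one point.

\begin{lemma}\label{lem:move}
Let $N\ge8D$. Let $x_i$ maximize $p$ among the points of $X$, and suppose that $p(y)\le-1/4$. If $X'$ is obtained from $X$ by replacing $x_i$ with $y$, then $A(X')\le(1-2/N)A(X)$.
\end{lemma}

\begin{proof}
Put $K_y=\sum_{\ell=1}^tZ_\ell(\cdot,y)$, so that $\|K_y\|_2^2=D$. The polynomial of $X'$ is $p+(K_y-K_{x_i})/N$. By \eqref{Aform}, $p(x_i)\ge A(X)$. Hence
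\[
A(X')\le A(X)+\frac2N\big(p(y)-p(x_i)\big)+\frac{4D}{N^2}\le\Big(1-\frac2N\Big)A(X)-\frac1{2N}+\frac{4D}{N^2}.\qedhere
\]
\end{proof}

If no such $y$ exists, we smooth part of $\mu$. The next two lemmas turn the smoothed measure back into points.

\subsection{Rounding and exact correction}

Let $\rho=\varepsilon/t$, where $0<\varepsilon\le1/10$ is fixed below. Take a maximal $\rho$-separated set $\{b_k\}\subset\Sp^d$, and let $\{Q_k\}$ be its Voronoi partition, with ties broken by index. Write $B(x,s)$ for the closed cap of radius $s$. Then $Q_k\subset B(b_k,\rho)$ and $c\rho^d\le\sigma(Q_k)\le C\rho^d$. The graph joining centers at distance at most $2\rho$ is connected, and the cube of a connected graph has a Hamiltonian path \cite{Kar}. So we may number the cells in such a way that
\begin{equation}\label{order}
\dist(b_k,b_{k+1})\le6\rho .
\end{equation}

We use a standard inequality of Bernstein type. For $g\in\PP_t$ and $1\le j\le3d$,
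\begin{equation}\label{bern}
\rho^d\sum_k\sup_{B(b_k,7\rho)}|\nabla^jg|\le Ct^{j-1}\|\nabla g\|_1,
\end{equation}
with $C$ independent of $\varepsilon$. To see this, note that the derivatives of $g$ along the coordinate rotations lie in $\PP_t$, are bounded by $|\nabla g|$, and express $\nabla g$ with smooth coefficients. Elements of $\PP_t$ are reproduced by a kernel whose derivatives of order $i\le 3d$ are bounded by $Ct^{d+i}(1+t\dist(x,y))^{-d-1}$ \cite[Section 2.6]{DX}. Summing these bounds over $k$ gives \eqref{bern}.

For any points $z_k\in Q_k$, the case $j=2$ yields $\|\nabla g\|_1\le C\rho^d\sum_k|\nabla g(z_k)|+C\varepsilon\|\nabla g\|_1$. We fix $\varepsilon=\varepsilon(d)$ so small that
\begin{equation}\label{MZ}
\|\nabla g\|_1\le M_1\rho^d\sum_k|\nabla g(z_k)|\qquad(g\in\PP_t,\ z_k\in Q_k),
\end{equation}
with $M_1=M_1(d)$. For a linear functional $e$ on $\PP_t$ that vanishes on constants, put
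\[
\|e\|_*=\sup\{|e(g)|:\ g\in\PP_t,\ \|\nabla g\|_1\le1\}.
\]
Signed measures act as functionals by integration. A \emph{counting measure} is a finite sum of unit point masses.

\begin{lemma}\label{lem:round}
There is $M_0=M_0(d)$ with the following property. Let $\omega$ be a positive measure with integer total mass, and put $s_0=0$ and $s_k=\omega(Q_1\cup\dots\cup Q_k)$. Then there is a counting measure $\zeta$ such that
\[
\zeta(Q_k)=\lfloor s_k\rfloor-\lfloor s_{k-1}\rfloor\quad\text{for all }k,\qquad \|\zeta-\omega\|_*\le M_0t^{d-1}.
\]
If $\omega=\sum_i\theta_i\delta_{y_i}$ is a finite sum with $0\le\theta_i\le1$, then we can take $\zeta=\sum_{i\in I}\delta_{y_i}$ for a set $I$ of indices.
\end{lemma}

\begin{proof}
By the Richter--Tchakaloff theorem \cite{BT}, the restriction of $\omega$ to $Q_k$ has the same integrals on $\PP_t$ as some finitely supported positive measure on $Q_k$. After splitting atoms, it suffices to treat $\omega=\sum_i\theta_i\delta_{y_i}$ with $0\le\theta_i\le1$.

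Fix $k$, and use normal coordinates at $b_k$ divided by $\rho$. Multiply $g-g(b_k)$ by a fixed smooth cutoff that equals one on the unit ball and is supported in the ball of radius two. Expand the product in a real Fourier series on $[-\pi,\pi]^d$, ordered by increasing length of the frequency. The $n$-th frequency $\xi$ satisfies $1+|\xi|\ge cn^{1/d}$. So on $Q_k$ we have
\[
g=g(b_k)+\sum_{n\ge1}\gamma_ne_n,\qquad|\gamma_n|\le Cn^{-3}G_k,\qquad G_k=\sum_{j=1}^{3d}\rho^j\sup_{B(b_k,7\rho)}|\nabla^jg|,
\]
where $|e_n|\le1$ and the functions $e_n$ do not depend on $g$.

Now modify the weights $\theta_i$ of the points in $Q_k$. Call a weight \emph{free} if it lies in $(0,1)$. Suppose that $F\ge2$ weights are free. Then there is a non-zero variation of these weights that preserves the $F-1$ quantities
\[
\sum_{y_i\in Q_k}\theta_i,\qquad\sum_{y_i\in Q_k}\theta_ie_n(y_i)\quad(1\le n\le F-2).
\]
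Follow it until a free weight reaches $0$ or $1$, and repeat. At the end at most one weight is free. The number $\lfloor s_k\rfloor-\lfloor s_{k-1}\rfloor$ is the floor or the ceiling of $\omega(Q_k)$. So we can round the remaining free weight, if there is one, to give the cell exactly this mass. This defines $\zeta$.

The integral of $e_n$ over $Q_k$ is unchanged as long as $F\ge n+2$. After that, at most $n+1$ weights change, each by at most one in total. Hence $|\int_{Q_k}e_n\,d(\zeta-\omega)|\le n+1$, and
\[
\Big|\int_{Q_k}\big(g-g(b_k)\big)\,d(\zeta-\omega)\Big|\le CG_k\sum_{n\ge1}\frac{n+1}{n^3}\le CG_k .
\]
The partial sums of $(\zeta-\omega)(Q_k)$ have absolute value less than one, and the full sum is zero. Summation by parts and \eqref{order} give
\[
\Big|\sum_kg(b_k)(\zeta-\omega)(Q_k)\Big|\le\sum_k|g(b_{k+1})-g(b_k)|\le6\sum_kG_k .
\]
Finally, $\sum_kG_k\le Ct^{d-1}\|\nabla g\|_1$ by \eqref{bern}.
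\end{proof}

We call $\zeta$ a \emph{rounding} of $\omega$. Its error does not depend on the mass of $\omega$, or on how unevenly that mass is spread. A bounded number of points per cell can therefore remove it.

\begin{lemma}\label{lem:correct}
There is an integer $H=H(d)\ge1$ with the following property. Let $\zeta$ be a counting measure with $\zeta(Q_k)\ge H$ for all $k$, and let $\|e\|_*\le2M_0t^{d-1}$. Then the points of $\zeta$ can be moved, each by at most $\rho$, so that the new counting measure $\widehat\zeta$ satisfies $\widehat\zeta=\zeta+e$ on $\PP_t$.
\end{lemma}

\begin{proof}
Select $H$ points $z$ of $\zeta$ in each cell. Only these will move. For a family $v=(v_z)$ of tangent vectors, put $|v|=\max_z|v_z|$ and define the functionals
\[
(Tv)(g)=\sum_z\nabla g(z)\cdot v_z,\qquad\Phi(v)(g)=\sum_z\big(g(\exp_zv_z)-g(z)\big).
\]
By \eqref{MZ}, $\|\nabla g\|_1\le M_1\rho^dH^{-1}\sum_z|\nabla g(z)|$. By the Hahn--Banach theorem, every functional $e'$ that vanishes on constants can therefore be written as
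\begin{equation}\label{inverse}
e'=Tv\qquad\text{with}\qquad|v|\le M_1\rho^dH^{-1}\|e'\|_* .
\end{equation}
If $|v|,|v'|\le\delta\le\rho$, then Taylor's formula and \eqref{bern} with $j=1,2$ give
\begin{equation}\label{taylor}
\|\Phi(v')-\Phi(v)-T(v'-v)\|_*\le M_2H\rho^{-d}\,t\delta\,|v'-v|,
\end{equation}
with $M_2=M_2(d)$. Put $\delta=4M_0M_1\varepsilon^d/(Ht)$. Choose $H$ so large that $\delta\le\rho$ and $M_1M_2t\delta\le1/2$.

Start from $v^0=0$, and let $v^{j+1}-v^j$ solve \eqref{inverse} for $e'=e-\Phi(v^j)$. By \eqref{taylor} and induction,
\[
\|e-\Phi(v^j)\|_*\le2^{-j}\|e\|_*,\qquad|v^{j+1}-v^j|\le2^{-j-1}\delta .
\]
The limit $v$ satisfies $|v|\le\delta$ and $\Phi(v)=e$.
\end{proof}

\subsection{The step}

We need a smoothing operator. Put $\kappa=\lfloor t/(d+1)\rfloor+1$, and let $\varphi_0(x,y)$ be the multiple of the Jackson kernel
\[
\Big(\frac{\sin(\kappa\theta/2)}{\sin(\theta/2)}\Big)^{2d+2},\qquad\theta=\dist(x,y),
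\]
that has integral one. It is a non-negative polynomial of degree at most $t$ in $x\cdot y$, and $\varphi_0\le Ct^d(1+t\theta)^{-2d-2}$. Set $\varphi=(1-t^{-2})\varphi_0+t^{-2}$, and let $J$ be convolution with $\varphi$. It acts on functions and on measures, and we identify a measure with its density when it has one. Then
\begin{equation}\label{jackson}
\int\dist(x,y)^2\varphi(x,y)\,d\sigma(y)\le Ct^{-2},\qquad\|\nabla\varphi(x,\cdot)\|_1\le Ct ,
\end{equation}
the second bound being Bernstein's inequality. On $\mathbb H_\ell$, $\ell\ge1$, the operator $J$ is multiplication by a number $J_\ell$ with $|J_\ell|\le1-t^{-2}$.

Let $\Lambda=\Lambda(d)\ge1$ be a large constant, and put $n=\lceil\Lambda t^d\rceil$. The step is given in Algorithm~\ref{alg}.

\begin{algorithm}[h!]
\caption{A trust region step for problem \eqref{prob}.}\label{alg}
\begin{algorithmic}[1]
\Require $X\in(\Sp^d)^N$ with $N\ge\max\{2n,8D\}$.
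\If{$\min_{\Sp^d}p\le-1/4$}
\State Obtain $X^+$ by moving one point as in Lemma~\ref{lem:move}.
\Else
\State Round $\omega=\frac nN\sum_i\delta_{x_i}$ to $\zeta=\sum_{i\in I}\delta_{x_i}$, where $|I|=n$ (Lemma~\ref{lem:round}).
\State Round $\omega'=J\omega$ to a counting measure $\zeta'$ (Lemma~\ref{lem:round}).
\State Correct $\zeta'$ to $\widehat\zeta$ with $e=(\omega'-\zeta')+(\zeta-\omega)$ (Lemma~\ref{lem:correct}).
\State Obtain $X^+$ by moving the $x_i$, $i\in I$, to the points of $\widehat\zeta$, matched so as to minimize the sum of squared distances.
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec4}

For positive measures of equal mass, let $W$ be the quadratic transport distance. Thus $W^2$ is the least value of $\int\dist(x,y)^2$ over all couplings. For counting measures the least value is attained by a bijection of their points, by Birkhoff's theorem. The following comparison is well known; see \cite{Pey}.

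\begin{lemma}\label{lem:transport}
Let $\alpha_0,\alpha_1\ge b>0$ be smooth densities of equal mass. If $|\int f(\alpha_1-\alpha_0)\,d\sigma|\le M\|\nabla f\|_2$ for all smooth $f$, then $W(\alpha_0,\alpha_1)^2\le M^2/b$.
\end{lemma}

\begin{proof}
Solve $-\Delta f=\alpha_1-\alpha_0$. The hypothesis gives $\|\nabla f\|_2\le M$. The densities $\alpha_s=(1-s)\alpha_0+s\alpha_1$ solve the continuity equation with velocity $\nabla f/\alpha_s$. The flow of this field transports $\alpha_0$ to $\alpha_1$ at cost at most $\int_0^1\!\int|\nabla f|^2\alpha_s^{-1}\,d\sigma\,ds\le M^2/b$.
\end{proof}

\begin{theorem}\label{thm:l2}
For each $d\ge2$ there is $C_d$ such that the following holds for $t\ge2$ and $N\ge C_dt^d$. For every $X\in(\Sp^d)^N$, Algorithm~\ref{alg} is well defined, and
\begin{equation}\label{main}
\|X^+-X\|\le C_dt^{d/2-1},\qquad A_{N,t}(X^+)\le\Big(1-\frac1N\Big)A_{N,t}(X).
\end{equation}
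In particular, if $X$ minimizes $A_{N,t}$ over $\{X':\|X'-X\|\le C_dt^{d/2-1}\}$, then $X$ is a spherical $t$-design.
\end{theorem}

\begin{proof}
In the first branch of the algorithm the step has length at most $\pi$, and Lemma~\ref{lem:move} gives \eqref{main}. So assume that $p>-1/4$ everywhere.

\emph{The step is well defined.} Since $\varphi(x,\cdot)\in\PP_t$ is non-negative, \eqref{repr} gives
\begin{equation}\label{lower}
\omega'=nJ\mu=nJ(1+p)\ge\tfrac34n .
\end{equation}
Hence $\zeta'(Q_k)\ge\omega'(Q_k)-1\ge c\Lambda\varepsilon^d-1\ge H$ when $\Lambda$ is large. Also $\|e\|_*\le2M_0t^{d-1}$. So Lemma~\ref{lem:correct} applies.

\emph{Reduction.} On $\PP_t$ we have $\widehat\zeta-\zeta=\omega'-\omega$. The empirical measure of $X^+$ therefore agrees on $\PP_t$ with $\mu+\frac nN(J\mu-\mu)$. Thus
\[
A(X^+)=\sum_{\ell=1}^t\Big(1-\frac nN(1-J_\ell)\Big)^2\|\mu_\ell\|_2^2 .
\]
Since $t^2\le n\le N/2$ and $t^{-2}\le1-J_\ell\le2$, each number in parentheses lies in $[0,1-1/N]$. This proves the second inequality in \eqref{main}.

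\emph{Length.} We compare $\zeta$ and $\zeta'$ through the smooth densities
\[
\alpha_0=J^2\zeta=J\omega'+J^2(\zeta-\omega),\qquad\alpha_1=J\zeta'=J\omega'+J(\zeta'-\omega').
\]
By Lemma~\ref{lem:round} and \eqref{jackson}, the functions $J(\zeta-\omega)$ and $J(\zeta'-\omega')$ are bounded in absolute value by $Ct^d$, with $C$ independent of $\Lambda$. The operator $J$ is an averaging operator. So \eqref{lower} gives $\alpha_0,\alpha_1\ge\frac34n-Ct^d\ge n/2$ when $\Lambda$ is large. We now fix $\Lambda$.

For smooth $f$, the functions $Jf$ and $J^2f$ lie in $\PP_t$. Because $|J_\ell|\le1$, their gradients have $L^2$ norm, and hence $L^1$ norm, at most $\|\nabla f\|_2$. Consequently
\[
\Big|\int f(\alpha_1-\alpha_0)\,d\sigma\Big|=\Big|\int Jf\,d(\zeta'-\omega')-\int J^2f\,d(\zeta-\omega)\Big|\le2M_0t^{d-1}\|\nabla f\|_2 .
\]
Lemma~\ref{lem:transport} yields $W(\alpha_0,\alpha_1)^2\le Ct^{2d-2}/n\le Ct^{d-2}$. By \eqref{jackson}, every positive measure $\alpha$ of mass $n$ satisfies $W(\alpha,J\alpha)^2\le Cnt^{-2}\le Ct^{d-2}$. Also $W(\zeta',\widehat\zeta)^2\le n\rho^2\le Ct^{d-2}$. The triangle inequality along
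\[
\zeta,\quad J\zeta,\quad\alpha_0,\quad\alpha_1,\quad\zeta',\quad\widehat\zeta
\]
gives $\|X^+-X\|=W(\zeta,\widehat\zeta)\le Ct^{d/2-1}$.
\end{proof}

Algorithm~\ref{alg} can serve as a safeguard for any local method, such as that of \cite{XA}. The next statement follows from Theorem~\ref{thm:l2} by induction and continuity.

\begin{corollary}
Let $d,t\ge2$ and $N\ge C_dt^d$. Starting from any $X^0$, accept an arbitrary trial point as $X^{k+1}$ if its value is at most $(1-1/N)A_{N,t}(X^k)$, and otherwise apply Algorithm~\ref{alg} to $X^k$. Then $A_{N,t}(X^k)\le(1-1/N)^kA_{N,t}(X^0)$, and every accumulation point of $\{X^k\}$ is a spherical $t$-design.
\end{corollary}

The step in Theorem~\ref{thm:l2} may move a few points a long way. We finally show that descent is also possible when every point stays close to its position.

\begin{theorem}\label{thm:linf}
For each $d\ge2$ there is $C_d$ such that the following holds for $t\ge2$ and $N\ge C_dt^d$. If $X\in(\Sp^d)^N$ is not a spherical $t$-design, then there is $X'$ with
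\[
\|X'-X\|_\infty\le C_d\frac{\log t}{t},\qquad A_{N,t}(X')<A_{N,t}(X).
\]
\end{theorem}

\begin{proof}
Put $\delta=M_3(\log t)/t$, with $M_3=M_3(d)$ large. If $\delta>1/2$, Theorem~\ref{thm:l2} suffices, since every displacement is at most $\pi<2\pi\delta$. Assume $\delta\le1/2$.

Let $T_j$ be the Chebyshev polynomial of degree $j=\lfloor t/2\rfloor$. The kernel
\[
T_j\Big(\frac{1+2\,x\cdot y-\cos\delta}{1+\cos\delta}\Big)^2
\]
is at most one when $\dist(x,y)\ge\delta$, and at least $\frac14e^{ct\delta}$ when $\dist(x,y)\le\delta/2$. Its integral in $y$ is therefore at least $c\delta^dt^{cM_3}$, which exceeds $10(D+1)$ when $M_3$ is large. Dividing by the integral, we obtain a kernel $\psi\ge0$ of degree at most $t$ and integral one, such that
\begin{equation}\label{tail}
\psi(x,y)\le\eta:=\frac1{10(D+1)}\qquad\text{when }\dist(x,y)\ge\delta .
\end{equation}
Put $\Psi(x)=\int\psi(x,y)\,d\mu(y)$.

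Join two indices when the corresponding points of $X$ are at distance at most $4\delta$. Let $x_{i_0}$ maximize $p$ among the points of $X$. Let $\Gamma$ be the set of points whose indices lie in the connected component of $i_0$, and put $U=\{y:\dist(y,\Gamma)\le4\delta\}$. There are two cases.

\emph{Case 1: $p(y)\le-1/4$ for some $y\in U$.} Choose a simple path $i_0,i_1,\dots,i_s$ with $\dist(x_{i_s},y)\le4\delta$. Move each point of the path to the position of the next one, and move the last to $y$. No point moves by more than $4\delta$. Up to relabeling, the result is $X$ with $x_{i_0}$ replaced by $y$. Lemma~\ref{lem:move} shows that $A$ strictly decreases.

\emph{Case 2: $p>-1/4$ on $U$.} Let $\dist(x,\Gamma)\le3\delta$, so that $B(x,\delta)\subset U$. By \eqref{repr} and \eqref{tail},
\begin{equation}\label{dense}
\Psi(x)=\int\psi(x,y)\big(1+p(y)\big)\,d\sigma(y)\ge\tfrac34(1-\eta)-(D+1)\eta\ge\tfrac12 .
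\end{equation}
By \eqref{tail}, some point of $X$ lies in $B(x,\delta)$. That point is within $4\delta$ of $\Gamma$, so it belongs to $\Gamma$. Hence the continuous function $\dist(\cdot,\Gamma)$ takes no value in $(\delta,3\delta]$. The sphere is connected, so this function is everywhere at most $\delta$, and \eqref{dense} holds for all $x$.

Integrate \eqref{dense} over $B(x,\delta)$ and use \eqref{tail} for the points of $X$ outside $B(x,2\delta)$. This gives
\[
\mu\big(B(x,2\delta)\big)\ge\big(\tfrac12-\eta\big)\sigma\big(B(x,\delta)\big)\ge c\,\sigma\big(B(x,2\delta)\big).
\]
Let $\omega$ be the sum over $i$ of the uniform probability measures on the caps $B(x_i,2\delta)$. It has mass $N$ and, by the last inequality, density at least $cN$. For large $C_d$ we thus have $\omega(Q_k)\ge H+1$ for every $k$. Round $\omega$ to $\zeta$, and apply Lemma~\ref{lem:correct} with $e=\omega-\zeta$. We obtain a configuration $X'$ whose counting measure agrees with $\omega$ on $\PP_t$.

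Averaging over a cap multiplies $\mu_\ell$ by the mean of $Z_\ell(x,\cdot)/Z_\ell(x,x)$ over $B(x,2\delta)$. For $\ell\ge1$ this mean has absolute value less than one. Hence $A(X')<A(X)$.

It remains to label the points of $X'$. The counting measure of $X$ is coupled to $\omega$ within distance $2\delta$. To couple $\omega$ to $\zeta$, lay out both measures on $(0,N]$ in the order of the cells. The mass of $\zeta$ in $Q_k$ occupies $(\lfloor s_{k-1}\rfloor,\lfloor s_k\rfloor]$. Every cell has $\omega$-mass at least one, so this interval meets only the $\omega$-mass of $Q_{k-1}$ and $Q_k$. By \eqref{order}, this coupling moves mass by at most $8\rho$. The correction adds at most $\rho$. Composing the couplings gives a doubly stochastic matrix supported on pairs at distance at most $2\delta+9\rho$. By Birkhoff's theorem, its support contains a permutation, which is the required labeling.
\end{proof}

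\begin{remark}
The order $t^d$ cannot be lowered in either theorem. If $N<c_dt^d$, no design exists \cite{DGS}, and a global minimizer is a non-design that no step can improve.
\end{remark}

\section{Concluding remarks}\label{sec5}

We have shown that local optimality in \eqref{prob} forces an exact design in two settings. On $\Sp^2$, second-order stationarity is enough when the points are distinct and $N\ge N_0(t)$. On $\Sp^d$, with $N\ge C_dt^d$, optimality in a trust region of radius $C_dt^{d/2-1}$ is enough, and so is optimality in a trust region of radius $C_d(\log t)/t$ in the maximum norm.

These results fall short of showing that \eqref{prob} has no spurious local minimizers for large $N$. When many points collide, the limit measure in the proof of Theorem~\ref{thm:collide} can charge isolated critical points of $q$, and Lemma~\ref{lem:half} says nothing about those. The same proof shows that collisions would also be covered by a negative answer to the following question. Can a positive cubature rule of degree $t$ on $\Sp^2$ have all its nodes at points where $\nabla q=0$ and $\nabla^2q=0$, for some non-constant $q\in\PP_t$?

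We also have no explicit bound for $N_0(t)$, and our constants are not shown to cover the value $N=(t+1)^2$ used in \cite{AX,XA}. Finally, the trust regions in Section~\ref{sec4} refer to the true objective rather than to a quadratic model. The theorems therefore do not imply that the method of \cite{XA} reaches a design from every starting point without the safeguard.

\end{document}
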